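# Non-identifiability of the preferential attachment function from the degrees of one network snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-snapshot methods estimate the preferential attachment function of a growing network from its final in-degrees. They treat the ratio of new nodes to new edges as constant in time, although this ratio is not observed. We ask how much the degrees say about the attachment function when the ratio is unknown. For the functions $(k+1)^\alpha$ with $0\le\alpha\le1$, we show that they can say nothing at all. We construct random arrival schedules, drawn before the network grows, under which the entire degree sequence has asymptotically the same law in total variation for every such $\alpha$. The common limiting degree distribution may be that of any one of these functions under a constant node rate. Consequently, no test based on the degrees separates uniform, sublinear and linear attachment better than guessing, and the constant estimate $1/2$ of $\alpha$ is asymptotically minimax. The result extends to all unbounded Bernstein functions. It rests on an exact identity: a pure birth process with Bernstein rates, stopped at an explicit integral of a subordinator, is geometrically distributed.

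## 1 Introduction

Under preferential attachment (PA), a new edge chooses a node of degree $k$ with probability proportional to a value $A_k$. The sequence $A$ is called the PA function, or kernel. When nodes and edges arrive in constant proportions, the kernel leaves a clear mark on the degree distribution. A constant kernel gives a geometric tail, a sublinear power gives a stretched exponential, and a linear kernel gives a power law [3, 12, 15].

This correspondence can be inverted. Gao et al. [10] did so for trees. Pham, Sheridan and Shimodaira [14] did so for their Simple Growth (SG) model, in which step $t$ adds a node with probability $p(t)$ and an edge otherwise. Their method, PAFit-oneshot, needs only the in-degrees of the final snapshot, and it reports sublinear PA in three networks with unknown histories. Its theory requires the node rate $p(t)$ to converge. Yet $p(t)$ varies greatly in all three time-resolved datasets of [14], where the effect of this variation is examined by simulation.

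We consider the underlying question. If the node rate is unknown, which kernels can the degrees of one snapshot rule out? One might expect a varying rate to bias the estimated exponent somewhat, while leaving linear attachment distinguishable from none. And if two models did share a limiting degree distribution, one might still hope to separate them by their hubs or by the fluctuations of their degree counts. Both expectations turn out to be false.

We make two contributions. The first, in Section 2.2, is an exact formula. For any two Bernstein kernels $A$ and $B$, it gives a distribution of node ages under which $B$ reproduces the constant-rate degree distribution of $A$ at every degree. Our main contribution, in Section 2.3, strengthens this equality of limits to asymptotic equality in total variation of the whole degree sequence. The order of node and edge arrivals is drawn in advance and cannot react to the network.

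Section 4 derives the consequences for tests, estimators and confidence sets. It also shows that the range $0\le\alpha\le1$ cannot be extended upwards.

## 2 Model and Main Results

Section 2.1 describes the model. The age formula is given in Section 2.2, the main theorem in Section 2.3, and related work in Section 2.4. Table 1 collects the notation.

**Table 1.** Notation.

| Notation | Meaning |
|---|---|
| $N(t)$, $E(t)$ | Numbers of nodes and edges at time-step $t$ |
| $\mathbf n(t)=(n_k(t))_{k\ge0}$ | Degree histogram at time-step $t$ |
| $A$, $B$ | Kernel being imitated, and kernel generating the network |
| $H(t)=\sum_kB_kn_k(t)$ | Normalizing constant |
| $\mathcal L(B,\Pi)$ | Law of $\mathbf n(T)$ under kernel $B$ and schedule distribution $\Pi$ |
| $\bar\mu_k=\sum_{j\ge k}\mu_j$ | Tail of a degree distribution $\mu$ |
| $F_k(a)$ | Probability that a node of age $a$ has degree at least $k$ |
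| $\Theta$ | Age of a random node |

### 2.1 The Simple Growth model with an unknown schedule

In the SG model [14], the network at time $t=1$ consists of two isolated nodes. Step $t$ is a *node step* with probability $p(t)\in(0,1)$, and an *edge step* otherwise. A node step adds an isolated node. An edge step adds an edge whose destination is a given node of degree $k$ with probability $B_k/H(t)$. Thus $N(t)+E(t)=t+1$.

As in [14], degree means in-degree, and the choice of source nodes is not modelled. The data are the final histogram $\mathbf n(T)$, or equivalently the unordered degree sequence.

A *schedule* is a word of length $T-1$ that records which steps are node steps. For a distribution $\Pi$ on schedules, $\mathcal L(B,\Pi)$ denotes the law of $\mathbf n(T)$ when a schedule is first drawn from $\Pi$ and the network is then grown with kernel $B$.

We call $B$ a *Bernstein kernel* if $B_k=\phi(k+1)$ for a nonzero Bernstein function
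$$
\phi(s)=c_0+c_1s+\int_0^\infty(1-e^{-sy})\,\Lambda(dy),\qquad c_0,c_1\ge0,\quad \int_0^\infty(1\wedge y)\,\Lambda(dy)<\infty ;
$$
see [16]. Examples are $\log(k+2)$ and $(k+c)^\beta$ with $c\ge1$ and $0\le\beta\le1$. Rescaling a kernel does not change the model, so we take $B_0=1$ and write $L=B_1-B_0$. Since $\phi$ is nonnegative, nondecreasing and concave, $\phi(s)/s$ is nonincreasing and
$$
0\le B_{k+1}-B_k\le L\le1,\qquad 1\le B_k\le1+Lk. \tag{1}
$$

A class $\mathcal B$ of Bernstein kernels is *regular* if
$$
\sup_{B\in\mathcal B}\frac{B_1-B_0}{B_k}\to0\qquad\text{as }k\to\infty. \tag{2}
$$
Any finite class whose members are constant or unbounded is regular. So is the whole family $\{(k+c)^\beta:c\ge1,\ 0\le\beta\le1\}$. Indeed, its members satisfy $B_{j+1}-B_j\ge(B_1-B_0)/(j+1)$, and hence $B_k\ge(B_1-B_0)\log(k+1)$.

### 2.2 A formula for the ages that disguise a kernel

For a kernel $A$ and a constant node rate $p$, the limiting degree distribution in [14, Lemma 1] is the law $\mu^{A,\lambda}$ with tails
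$$
\bar\mu^{A,\lambda}_k=\prod_{j<k}\frac{A_j}{\lambda+A_j}. \tag{3}
$$
The constant $\lambda>0$ is tied to $p$ by the mean degree, $(1-p)/p$. We use (3) as a definition, and so do not need the assumptions of that lemma.

Consider a pure birth process that starts at $0$ and jumps from $k$ to $k+1$ at rate $B_k$. Let $S_k$ be the time at which it reaches $k$, and let $F_k(a)=\mathbb P(S_k\le a)$. In the usual continuous-time embedding [2, 15], this process is the degree of a node as a function of its age. We call a finite random variable $\Theta\ge0$ an *age variable for $\mu$ under $B$* if $\mathbb EF_k(\Theta)=\bar\mu_k$ for all $k$. For example, an exponential variable of rate $\lambda$ is an age variable for $\mu^{A,\lambda}$ under $A$.

Let $\xi$ be the subordinator with $\mathbb Ee^{-s\xi_t}=e^{-t\phi(s)}$, where $\xi_t=\infty$ after killing. For $0\le z<1$, define
$$
\Theta_z=\int_0^\infty\frac{ze^{-\xi_t}}{1-ze^{-\xi_t}}\,dt. \tag{4}
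$$
The next lemma is proved in Appendix A.

**Lemma 1.** *For every Bernstein kernel, every $0\le z<1$ and every $k\ge0$,*
$$
\text{(a)}\quad \mathbb EF_k(\Theta_z)=z^k,\qquad\qquad
\text{(b)}\quad \mathbb E\big[F_k(\Theta_z)^2\big]\le2\Big(\frac{2z}{1+z}\Big)^{2k}.
$$

Part (a) says that a node of age $\Theta_z$ has a geometric degree, whatever the kernel. The bound in (b) is exponentially smaller than $z^k$. So a very large degree is mostly due to chance, and two nodes of the same age rarely both attain it.

We call $\mu$ *mixed geometric* if $\bar\mu_k=\mathbb EQ^k$ for a random variable $Q$ with values in $[0,1)$.

**Theorem 1.**

*(a) A distribution has an age variable under every Bernstein kernel if and only if it is mixed geometric. In that case $\Theta_Q$ is an age variable, where $Q$ is independent of $\xi$.*

*(b) For every Bernstein kernel $A$ and every $\lambda>0$, the distribution $\mu^{A,\lambda}$ is mixed geometric.*

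*Proof.* If $\mu$ is mixed geometric, Lemma 1(a) gives $\mathbb EF_k(\Theta_Q)=\mathbb EQ^k$. Conversely, the kernel $B_k=k+1$ has $F_k(a)=(1-e^{-a})^k$, so it produces only mixed geometric laws.

For (b), write $A_k=\phi_A(k+1)$. The function $\psi=\phi_A/(\lambda+\phi_A)$ is a composition of Bernstein functions, and hence is Bernstein. Bertoin and Yor [4] proved that for every nonzero Bernstein function $\psi$ there is a random variable $Q\ge0$ with $\mathbb EQ^k=\psi(1)\cdots\psi(k)$ for all $k$. These moments are the tails (3). They tend to zero because $\sum_k1/A_k=\infty$, so $Q<1$ almost surely. ∎

### 2.3 Indistinguishability of the whole degree sequence

Theorem 1 concerns a single node. Our main result concerns the full histogram of the discrete model.

**Theorem 2.** *Let $\mathcal B$ be a regular class. Let $\mu$ be mixed geometric with mean $m\in(0,\infty)$, and put $p=1/(1+m)$. There are laws $\mathbb Q_T$ on histograms, and distributions $\Pi_{B,T}$ on schedules for $B\in\mathcal B$, with the following properties as $T\to\infty$.*

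*(i) The law of the histogram is asymptotically free of the kernel:*
$$
\sup_{B\in\mathcal B}d_{\rm TV}\big(\mathcal L(B,\Pi_{B,T}),\mathbb Q_T\big)\to0 .
$$

*(ii) Under $\mathbb Q_T$, we have $N(T)/T\to p$ and $n_k(T)/N(T)\to\mu_k$ in probability for every $k$.*

*(iii) The schedules have a deterministic limit shape. Fix $B\in\mathcal B$, let $\Theta=\Theta_Q$ be as in Theorem 1, and let $a>0$ not be an atom of $\Theta$. Under $\Pi_{B,T}$, the path $t\mapsto(N(t),E(t))/(pT)$ passes within $o_{\mathbb P}(1)$ of the point*
$$
\big(x(a),y(a)\big)=\Big(\mathbb P(\Theta>a),\ \sum_{k\ge1}\mathbb EF_k\big((\Theta-a)_+\big)\Big). \tag{5}
$$
*In particular, if $\mu=\mu^{A,\lambda}$ with $A\in\mathcal B$, then $\max_{t\le T}|N(t)-pt|=o_{\mathbb P}(T)$ under $\Pi_{A,T}$.*

So there is a network with kernel $A$ and an asymptotically constant node rate whose degree sequence every other kernel in $\mathcal B$ can imitate. The baseline estimator $\sum_{j>k}n_j(T)/n_k(T)$ of [10, 14] then converges to $A_k/\lambda$, whichever kernel produced the data.

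It is not enough to give the nodes independent ages distributed as $\Theta_Q$. In continuous time, edges arrive at the random rate $H$. Unless the kernel is affine, the resulting schedule therefore depends on where earlier edges landed, which the SG model does not allow.

The proof removes this feedback. Appendix B shows that $H$ can be predicted accurately from the schedule alone. In Appendix C, we add enough noise to the arrival times that $H$ can be replaced by its prediction. The noise distorts the degree counts, but by Lemma 1(b) the distortion is negligible beyond a small multiple of $\log T$. At lower degrees we hide it in a small random perturbation of $\mu$ that is common to all kernels.

### 2.4 Related work

Consistent estimation from the final degrees is known for trees, where the schedule is fixed [9, 10]. For a constant node rate, Giroire, Pérennes and Trolliet [11] solve for the kernel that yields a prescribed degree distribution. Varying schedules with affine kernels are studied by Alves, Ribeiro and Sanchis [1] and by Bloem-Reddy and Orbanz [5]. The latter also represent their limiting degree laws as geometric and Poisson mixtures. Smith, Onnela and Jones [17] observed that a mean-field approximation can fail to separate uniform from linear attachment in accelerating networks.

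The closest precedent for Theorem 1 is the confusion between contagion and heterogeneity discussed by Feller [8]. De Blasio and Aalen [7] brought it to networks by finding node-specific Poisson rates that reproduce the Yule distribution. The uniform and linear cases of Theorem 1 amount to these classical mixture formulas. To our knowledge, both the general case and the total variation statement are new. Here all nodes follow the same rule, with no hidden fitness.

Lemma 1(a) extends the formula $\mathbb E(\int_0^\infty e^{-\xi_t}dt)^k=k!/(\phi(1)\cdots\phi(k))$ of Carmona, Petit and Yor [6], which is its leading term as $z\to0$. Our induction follows the usual proof of that formula. Comparing mixtures to obtain statistical lower bounds is a standard method; see [18].

## 3 An illustrative example

Take $A_k=k+1$ and $p=1/2$. Then $\lambda=2$, and the limiting degree distribution is the power law
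$$
\mu_k=\frac4{(k+1)(k+2)(k+3)} .
$$
It is mixed geometric, and $Q$ has density $2(1-z)$. Formula (4) gives the following explanations of it.

- **Linear attachment.** Here $\xi_t=t$, so $\Theta=-\log(1-Q)$ is exponential with rate $2$. The curve (5) is a straight line.
- **Square-root attachment.** For $B_k=\sqrt{k+1}$, the age is (4) with $z=Q$ and $\xi$ the stable subordinator of index $1/2$.
- **Uniform attachment.** Here $\xi$ stays at $0$ until it is killed at a standard exponential time $\mathcal E$. Thus $\Theta=\mathcal EQ/(1-Q)$, and
$$
x(a)=\int_0^12(1-z)e^{-a(1-z)/z}\,dz,\qquad y(a)=\int_0^12z\,e^{-a(1-z)/z}\,dz .
$$

By Theorem 2, the three networks can be coupled so that their degree sequences, hubs included, coincide with probability tending to one.

## 4 No method based on the degrees can estimate the attachment exponent

Write $\mathbb E_{\beta,p(\cdot)}$ for expectation in the SG model with kernel $(k+1)^\beta$ and node rate $p(\cdot)$. Suprema over $p(\cdot)$ range over $(0,1)^{T-1}$. The procedures below are arbitrary, possibly randomized, functions of $\mathbf n(T)$. This includes PAFit-oneshot.

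**Corollary 1.**

*(a) For all $\beta,\beta'\in[0,1]$ and all tests $f_T$ with values in $[0,1]$,*
$$
\liminf_{T\to\infty}\Big[\sup_{p(\cdot)}\mathbb E_{\beta,p(\cdot)}f_T+\sup_{p(\cdot)}\mathbb E_{\beta',p(\cdot)}(1-f_T)\Big]\ge1 .
$$

*(b) The minimax risk is asymptotically that of the constant estimate $1/2$:*
$$
\lim_{T\to\infty}\ \inf_{\hat\beta}\ \sup_{\beta\in[0,1],\,p(\cdot)}\mathbb E_{\beta,p(\cdot)}|\hat\beta-\beta|=\tfrac12 .
$$

*(c) Let $\mathcal C_T$ be a confidence set with coverage at least $1-\delta$ for all $\beta\in[0,1]$ and all node rates. Apply Theorem 2 to this family of kernels, and generate data from any of the resulting models. Then*
$$
\liminf_{T\to\infty}\ \inf_{\beta\in[0,1]}\mathbb P(\beta\in\mathcal C_T)\ge1-\delta .
$$

*Proof.* A node rate with values in $\{T^{-2},1-T^{-2}\}$ produces any prescribed schedule with probability at least $1-1/T$. Average over $\Pi_{B,T}$ and use Theorem 2(i). This gives
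$$
\sup_{p(\cdot)}\mathbb E_{\beta,p(\cdot)}f\ge\int f\,d\mathbb Q_T-o(1),
$$
uniformly in $\beta\in[0,1]$ and $0\le f\le1$. For (a), apply this to $f_T$ and $1-f_T$. For (b), project $\hat\beta$ onto $[0,1]$ and apply (a) with $f_T=\hat\beta$, $\beta=0$ and $\beta'=1$. For (c), take $f=\mathbf 1\{\beta\notin\mathcal C_T\}$ and use Theorem 2(i) again. ∎

Superlinear kernels cannot take part in this imitation. The reason is the familiar explosion argument, as in [13].

**Proposition 1.** *Let $B_k>0$ and $\sum_k1/B_k<\infty$. For any schedules with $N(T)\to\infty$, we have $n_0(T)/N(T)\to1$ in probability.*

*Proof.* Give each node an independent birth process, started when the node is added. At each edge step, let time run until the next jump. By the memoryless property, this realizes the model.

Let $\mathcal E_i$ be the first jump time and $\zeta_i$ the explosion time of the $i$-th process. The final age of node $i$ is at most that of any earlier node $j$, which is less than $\zeta_j$. So node $i$ has positive degree with probability at most $\mathbb P(\mathcal E_i<\min_{j<i}\zeta_j)$. This bound does not depend on the schedule. It tends to zero as $i\to\infty$, because $\mathbb P(\zeta_1<\varepsilon)>0$ for all $\varepsilon>0$. Averaging over $i$ proves the claim. ∎

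Hence, for $\mu$ as in Theorem 2, the exponents $\beta\ge0$ that can produce the limit $\mu$ are exactly those in $[0,1]$.

## 5 Conclusion

We showed that an unknown node rate can hide the PA function completely from the degree sequence of one snapshot. A finding of sublinear PA based on the degrees therefore depends on an assumption about the schedule. Without such an assumption, the degree distribution of a sublinear power is equally compatible with linear attachment and with no preferential attachment.

Our results have three limitations. Firstly, they concern in-degrees. Once a rule for the source nodes is specified, the rest of the graph may reveal the ages. Secondly, the schedules depend on $T$, and under $\Pi_{A,T}$ the node rate is constant only to first order. We do not claim that an exactly constant rate can be imitated in total variation. Lastly, Theorem 2 omits bounded nonconstant Bernstein kernels, and neither theorem covers the variant $\max(k,1)^\alpha$ fitted in [14], which is not concave when $\alpha>0$.

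For applications, it would be useful to know how little temporal information restores identifiability. The curve (5) suggests starting with aggregate node and edge counts over time.

## Appendix A. Proof of Lemma 1

Put $g(z)=z/(1-z)$, $Z_t=ze^{-\xi_t}$ and $C_t=\int_0^tg(Z_v)\,dv$. Then $\Theta_z=C_\infty$. It is finite, since $\mathbb E\Theta_z\le z/(1-z)$.

For $s>0$, the Markov property gives $Z_t^s=\phi(s)\,\mathbb E[\int_t^\infty Z_v^s\,dv\mid\mathcal F_t]$. By Fubini's theorem, for $b>0$,
$$
\mathbb E\int_0^\infty bg(Z_t)e^{-bC_t}Z_t^s\,dt=\phi(s)\,\mathbb E\int_0^\infty(1-e^{-bC_v})Z_v^s\,dv .
$$
Since $\phi(s)\,\mathbb E\int_0^\infty Z_v^s\,dv=z^s$, this rearranges to
$$
z^s=\mathbb E\int_0^\infty e^{-bC_t}\big(\phi(s)+bg(Z_t)\big)Z_t^s\,dt. \tag{6}
$$

Take any positive rates $b_1,b_2,\dots$. Let $G_j$ be the distribution function of a sum of independent exponentials with rates $b_1,\dots,b_j$, with $G_0=1$. Put $U_j(z)=\mathbb EG_j(\Theta_z)$. In the convolution formula
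$$
G_j(\Theta_z)=\int_0^{\Theta_z}b_je^{-b_jy}G_{j-1}(\Theta_z-y)\,dy,
$$
substitute $y=C_t$. Given $\mathcal F_t$, the remainder $\Theta_z-C_t$ has the law of (4) started from $Z_t$. Hence
$$
U_j(z)=\mathbb E\int_0^\infty e^{-b_jC_t}\,b_jg(Z_t)\,U_{j-1}(Z_t)\,dt. \tag{7}
$$

**Part (a).** Take $b_j=\phi(j)$, so that $G_j=F_j$. Suppose that $U_{j-1}(z)=z^{j-1}$. Since $g(z)z^{j-1}=(1+g(z))z^j$, the right side of (7) equals that of (6) with $s=j$ and $b=\phi(j)$. Thus $U_j(z)=z^j$, and (a) follows by induction.

**Part (b).** Take $b_j=2\phi(\lceil j/2\rceil)$. If $S_k'$ is an independent copy of $S_k$, then
$$
F_k(a)^2\le\mathbb P\big((S_k+S_k')/2\le a\big)=G_{2k}(a).
$$
Fix $q\in(0,1)$ and put $\rho=2\sqrt q/(1+q)$. We claim that
$$
U_j(z)\le V_j(z):=2\rho^{j-1}z^{(j+1)/2}\qquad(0\le z\le q,\ j\ge1).
$$
For $j=1$, this follows from $G_1\le2F_1$ and part (a). For $0<z\le q$, the inequality $2\sqrt z/(1+z)\le\rho$ is equivalent to
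$$
2g(z)\Big(\frac1{\rho\sqrt z}-1\Big)\le1 .
$$
Since $b_j\le2\phi((j+1)/2)$, we obtain, for $j\ge2$,
$$
b_jg\,V_{j-1}\le\big(\phi((j+1)/2)+b_jg\big)V_j\quad\text{on }[0,q].
$$
The process $Z$ is nonincreasing, so (7) and (6) give the induction step. Finally,
$$
V_{2k}(q)=(1+q)\Big(\frac{2q}{1+q}\Big)^{2k}.
$$
This proves (b) at $z=q$ for $k\ge1$. The cases $z=0$ and $k=0$ are trivial. ∎

## Appendix B. The normalizing constant under an arbitrary schedule

Fix a Bernstein kernel and a schedule. Define deterministic vectors $\hat{\mathbf n}(t)$, starting from $\hat{\mathbf n}(1)=\mathbf n(1)$, as follows. A node step adds $1$ to $\hat n_0$. An edge step sets
$$
\hat n_k(t+1)=\hat n_k(t)+\frac{B_{k-1}\hat n_{k-1}(t)-B_k\hat n_k(t)}{\hat H(t)},\qquad \hat H(t)=\sum_kB_k\hat n_k(t),
$$
where the term with index $-1$ is zero. Let $\tau(t)$ be the sum of $1/\hat H(s)$ over the edge steps $s<t$. Both $\hat H(t)$ and $\tau(t)$ are determined by the first $t-1$ letters of the schedule.

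**Lemma 2.** *For every schedule and every $t$, we have $N(t)\le\hat H(t)\le N(t)+LE(t)$ and*
$$
\mathbb E\big(H(t)-\hat H(t)\big)^2\le N(t)\,e^{5L\tau(t)} .
$$

*Proof.* By induction, $\hat{\mathbf n}(t)$ is nonnegative, is supported on $\{0,\dots,E(t)\}$, and has total mass $N(t)$ and first moment $E(t)$. Only nonnegativity needs comment. Since $\phi(s)/s$ is nonincreasing,
$$
\hat H\ge\frac{\phi(N+E)}{N+E}\sum_k(k+1)\hat n_k=\phi(N+E)\ge B_j\qquad(0\le j\le E), \tag{8}
$$
so an edge step preserves it. The bounds on $\hat H$ follow from (1).

An edge step multiplies $(N+LE)/N$ by at most $1+L/\hat H$, and a node step does not increase this ratio. Therefore
$$
LE(t)\le N(t)e^{L\tau(t)}. \tag{9}
$$

Fix $t$. Write $\nabla f(k)=f(k+1)-f(k)$ and $\langle\mathbf n,f\rangle=\sum_kn_kf(k)$. Define $f_t(k)=B_k$ and work backwards. At a node step $s$, put $f_s=f_{s+1}$. At an edge step, put
$$
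f_s(k)=f_{s+1}(k)+B_k\nabla f_{s+1}(k)/\hat H(s).
$$
In the latter case,
$$
\nabla f_s(k)=\Big(1-\frac{B_k}{\hat H(s)}\Big)\nabla f_{s+1}(k)+\frac{B_{k+1}}{\hat H(s)}\nabla f_{s+1}(k+1).
$$
For $k\le E(s)$, both coefficients are nonnegative by (8), and their sum is at most $1+L/\hat H(s)$. Hence
$$
\kappa_s:=\max_{k\le E(s)}|\nabla f_s(k)|\le Le^{L(\tau(t)-\tau(s))}.
$$

Let $Y_s=\langle\mathbf n(s)-\hat{\mathbf n}(s),f_s\rangle$. Then $Y_1=0$ and $Y_t=H(t)-\hat H(t)$. A node step leaves $Y$ unchanged. At an edge step,
$$
Y_{s+1}-Y_s=\omega_s+\langle\mathbf n(s),B\nabla f_{s+1}\rangle\Big(\frac1{H(s)}-\frac1{\hat H(s)}\Big),
$$
where $\omega_s$ is a martingale difference with variance at most $\kappa_{s+1}^2$. The second term has absolute value at most $\kappa_{s+1}|H(s)-\hat H(s)|/\hat H(s)$.

Put $e(t)=e^{-L\tau(t)}\|H(t)-\hat H(t)\|_2$. Summing the increments gives
$$
e(t)\le L\sqrt{E(t)}+\sum_{s<t,\ s\text{ an edge step}}\frac L{\hat H(s)}\,e(s).
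$$
This holds for every $t$, so the discrete Gronwall inequality yields $e(t)\le L\sqrt{E(t)}\,e^{L\tau(t)}$. Thus $\mathbb E(H(t)-\hat H(t))^2\le L^2E(t)e^{4L\tau(t)}$. Now use (9) and $L\le1$. ∎

## Appendix C. Proof of Theorem 2

Let $\gamma$ be the law of $Q$. Until Section C.5, we assume that for some $q\in(0,1)$ and $c>0$,
$$
\gamma\text{ is supported on }[0,q],\quad\text{and}\quad\gamma(dz)\ge c\,dz\text{ on }[0,q]. \tag{10}
$$
Put $r_0=2q/(1+q)$, and fix $r$ with $r_0<r<\sqrt q$. Note that $q<r_0$.

Let $\nu\to\infty$ be a real parameter, which will be the expected number of nodes. Constants $C$ depend only on $q$, $c$ and $r$. All estimates in Sections C.1–C.4 are uniform over $B\in\mathcal B$ and hold for large $\nu$.

### C.1 A common random perturbation of the degree distribution

**Lemma 3.** *There is $C_0=C_0(q)>1$ with the following property. For every $K\ge1$, there are functions $h_1,\dots,h_K$ on $[0,q]$ such that $|h_j|\le C_0^K$ and*
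$$
\int z^kh_j(z)\,dz=\mathbf 1_{k=j}\quad(0\le k\le K),\qquad\Big|\int z^kh_j(z)\,dz\Big|\le q^k\quad(k>K).
$$

*Proof.* Put $z_0=q/64$ and $K'=K\lceil\log_2(1/z_0)\rceil$. Let $P_l(y)=\sum_jc_{lj}y^j$ be the shifted Legendre polynomials on $[0,1]$. They are orthogonal and satisfy
$$
\int_0^1P_l^2=\frac1{2l+1},\qquad|P_l|\le1,\qquad|c_{lj}|=\binom lj\binom{l+j}j\le8^l .
$$
Set $\chi_j=\sum_{l\le K'}(2l+1)c_{lj}P_l$. Integration against $\chi_j$ extracts the coefficient of $y^j$ from any polynomial of degree at most $K'$. Also $|\chi_j|\le(K'+1)^28^{K'}\le32^{K'}$.

Define $h_j(z)=z_0^{-j-1}\chi_j(z/z_0)\mathbf 1_{z\le z_0}$. Then $|h_j|\le z_0^{-2K}32^{K'}$, which has the form $C_0^K$. The $k$-th moment of $h_j$ is $\mathbf 1_{k=j}$ for $k\le K'$. For $k>K'$, its absolute value is at most $z_0^{k-K}32^{K'}\le z_0^k64^{K'}\le q^k$. ∎

Put $\delta_0=1/(9\log C_0)$ and $K=\lfloor\delta_0\log\nu\rfloor$. Fix $\eta$ such that
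$$
0<\eta<1/8,\qquad2\eta<\delta_0\log(q/r^2). \tag{11}
$$
Let $\theta$ be uniform on the cube $[-\nu^{-3/8},\nu^{-3/8}]^K$, and define
$$
\gamma_\theta(dz)=\gamma(dz)+\sum_{j=1}^K\theta_jh_j(z)\,dz .
$$
Since $KC_0^K\le\nu^{1/8}$, this is a probability measure. Let $\mu^\theta$ be the corresponding mixed geometric law. Then
$$
\Big|\frac{d\gamma_\theta}{d\gamma}-1\Big|\le C\nu^{-1/4},\qquad\mu_k^\theta=\int(1-z)z^k\,\gamma_\theta(dz)\ge\frac{q^k}{C(k+1)}. \tag{12}
$$

Let $\mathbb Q^\circ_\nu$ be the law of a histogram whose entries, given $\theta$, are independent Poisson variables with means $\nu\mu_k^\theta$. This law does not depend on $B$.

### C.2 A network in continuous time

Fix $B\in\mathcal B$ and let $\Theta=\Theta_Q$. For $0<u\le1$, put
$$
a(u)=\inf\{a\ge0:\mathbb P(\Theta>a)\le u\}.
$$
This function is nonincreasing, vanishes at $1$, and has the law of $\Theta$ under Lebesgue measure. Define
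$$
W_\theta(u)=\mathbb E\Big[\frac{d\gamma_\theta}{d\gamma}(Q)\,\Big|\,\Theta=a(u)\Big].
$$
By (12) and Lemma 1, with norms taken on $(0,1)$,
$$
\|W_\theta-1\|_\infty\le C\nu^{-1/4},\qquad\int_0^1W_\theta(u)F_k(a(u))\,du=\bar\mu_k^\theta,\qquad\|F_k(a(\cdot))\|_2\le\sqrt2\,r_0^k. \tag{13}
$$

Set
$$
J=\lfloor\nu^{1-\eta}\rfloor,\qquad M=\nu/J,\qquad R=(\log\nu)^3,\qquad a_j=a(j/J)\quad(1\le j\le J).
$$
Markov's inequality gives $F_k(2\mathbb ES_k)\ge1/2$, and so $\mathbb P(\Theta>2\mathbb ES_k)\le2q^k$. Taking $k=\lceil\log(2J)/\log(1/q)\rceil$, we get $a_1\le2\sum_{j<k}1/B_j$. By (1) and (2),
$$
a_1=O(\log\nu),\qquad La_1=o(\log\nu). \tag{14}
$$

Nodes enter in $J$ batches. Given $\theta$, the batch sizes are independent, and batch $j$ has a Poisson size with mean $\nu\int_{(j-1)/J}^{j/J}W_\theta$.

For $j<J$, put $\Delta_j=a_j-a_{j+1}$. Batches $j$ and $j+1$ are separated by $R_j=\lceil Rj\Delta_j\rceil$ *stages*. Each of them has an exponential duration with mean $\Delta_j/R_j$. There are no stages if $\Delta_j=0$. The durations are independent of each other, of $\theta$ and of the batch sizes.

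After entering, each node gains edges according to its own independent birth process with rates $B_k$. The construction ends when batch $J$ has entered.

The final age $\tilde a_j$ of batch $j$ has mean $a_j$ and variance at most $\sum_{i\ge j}\Delta_i/(Ri)\le a_1/(Rj)$. By (14),
$$
\mathbb E\sum_{j=1}^J(\tilde a_j-a_j)^2=O(1/\log\nu). \tag{15}
$$
Write $\tilde a(u)=\tilde a_{\lceil Ju\rceil}$. Given $\theta$ and the durations, Poisson thinning shows that the final degree counts are independent Poisson variables. The conditional mean number of nodes of degree at least $k$ is
$$
\nu\int_0^1W_\theta(u)F_k(\tilde a(u))\,du. \tag{16}
$$

### C.3 The histogram is close to the common law

**Lemma 4.** *The law of the final histogram in Section C.2 is within $o(1)$ of $\mathbb Q_\nu^\circ$ in total variation.*

*Proof.* Choose $\varepsilon>0$ such that $r_1:=r_0e^{\varepsilon/r_0}<r$. Condition on the durations, which leaves $\theta$ uniform. By (15), we may assume that $\sum_j(\tilde a_j-a_j)^2\le\varepsilon^2$.

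Let $D_k(u)=F_k(\tilde a(u))-F_k(a(u))$, so that $D_0=0$. We first bound $\|D_k\|_1$ for $k\ge1$. By monotonicity, the Cauchy–Schwarz inequality and (13), the error from rounding $u$ satisfies
$$
\int_0^1\big|F_k(a(u))-F_k(a_{\lceil Ju\rceil})\big|\,du\le\int_0^{1/J}F_k(a(u))\,du\le\sqrt{2/J}\;r_0^k. \tag{17}
$$

The birth rates in states below $k$ are at most $k$. Hence
$$
F_k'\le kF_{k-1},\qquad F_k(a+\varepsilon)\le\sum_{i=0}^kF_{k-i}(a)\frac{(k\varepsilon)^i}{i!}.
$$
The second inequality and (13) give $\|F_k(a(\cdot)+\varepsilon)\|_2\le\sqrt2\,r_1^k$. The first and Cauchy–Schwarz then give
$$
\frac1J\sum_j|F_k(\tilde a_j)-F_k(a_j)|\le\frac kJ\sum_j|\tilde a_j-a_j|\,F_{k-1}(a_j+\varepsilon)\le\sqrt{2/J}\;\varepsilon kr_1^{k-1}. \tag{18}
$$
Combining (17) and (18), we have, for all $k$,
$$
\|D_k\|_1\le CJ^{-1/2}r^k\le\nu^{\eta-1/2}r^k. \tag{19}
$$

Put $v_k=\int_0^1D_k$ and $\theta'=\theta+(v_1,\dots,v_K)$. The shift does not depend on $\theta$. So the laws of $\theta$ and $\theta'$ differ by at most $K\nu^{\eta-1/8}=o(1)$ in total variation. In particular, $\theta'$ lies in the cube with probability $1-o(1)$.

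Fix $\theta$ for which it does, and write (16) as $\nu(\bar\mu_k^{\theta'}+e_k)$. By (13),
$$
e_k=\int_0^1(W_\theta-1)D_k+v_k-\sum_{j=1}^Kv_j\int z^kh_j(z)\,dz .
$$
For $k\le K$, the last two terms cancel. Lemma 3, (13) and (19) therefore give
$$
|e_k|\le C\nu^{\eta-3/4}r^k+(K+1)\nu^{\eta-1/2}r^k\,\mathbf 1_{k>K}.
$$

The Kullback–Leibler divergence of $\mathrm{Poisson}(s)$ from $\mathrm{Poisson}(s')$ is at most $(s-s')^2/s'$. Compare the conditional law of the histogram with independent Poisson variables of means $\nu\mu_k^{\theta'}$. By (12), the divergence is at most
$$
\nu\sum_{k\ge0}\frac{(e_k-e_{k+1})^2}{\mu_k^{\theta'}}\le C\nu^{2\eta-1/2}+CK^3\nu^{2\eta}(r^2/q)^K .
$$
This tends to zero by (11). Apply Pinsker's inequality, average over $\theta$, and replace the law of $\theta'$ by that of $\theta$. ∎

### C.4 Drawing the schedule in advance

Listing the node entries and edge arrivals of Section C.2 in order gives a schedule of random length.

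**Lemma 5.** *There is a distribution on finite schedules with the following property. If a schedule is drawn from it and the network is then grown with kernel $B$, the joint law of the schedule and the final histogram is within $o(1)$ in total variation of their joint law in Section C.2.*

*Proof.* Draw $\theta$ and the batch sizes as before, and condition on them. Each batch has mean size at least $M/2$. So, except with probability at most $Je^{-M/16}=o(1)$, every batch has at least $M/4$ nodes. We assume this, and use an arbitrary schedule otherwise. The first two nodes of batch $1$ serve as the initial network.

Consider the successive events of the continuous-time network during a stage of mean duration $d$. The next event ends the stage with probability
$$
\pi=\frac1{1+dH}.
$$
Otherwise it adds an edge, with destination chosen by the PA rule. Let $\mathsf P'$ be the law of the whole sequence of events.

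Define $\mathsf P$ in the same way, with $\pi$ replaced by
$$
\hat\pi=\frac1{1+d\hat H},
$$
where $\hat H$ is computed from the schedule so far, as in Appendix B. Under $\mathsf P$, the types of the events are generated without reference to the destinations. The schedule can therefore be drawn first, as required. It remains to compare $\mathsf P$ with $\mathsf P'$.

Since $\hat H\le N+E$ and the harmonic series diverges, every stage ends $\mathsf P$-almost surely. The sum of $\hat\pi$ over the events of one stage thus has expectation $1$. The conditional expected increase of $\tau$ at an event is $(1-\hat\pi)/\hat H=d\hat\pi$. So the final value of $\tau$ has expectation $\sum_j\Delta_j=a_1$.

By (14), we can choose $\ell=o(\log\nu)$ such that $La_1=o(\ell)$, uniformly in $B$. Stop both sequences as soon as $L\tau>\ell$. By Markov's inequality, this happens with $\mathsf P$-probability $o(1)$.

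The destination of an edge has the same conditional law under both measures. The conditional divergence of $\mathsf P$ from $\mathsf P'$ at one event is therefore at most
$$
\frac{(\hat\pi-\pi)^2}{\pi(1-\pi)}=\frac{d\hat\pi^2(H-\hat H)^2}H\le\hat\pi\,\frac{(H-\hat H)^2}{N^2},
$$
where we used $d\hat\pi\le1/\hat H$ and $H,\hat H\ge N$.

Under $\mathsf P$, given the types of all events, the network follows a fixed schedule. By Lemma 2, the conditional expectation of the last bound is at most $\hat\pi e^{5\ell}/N$ before stopping. Between batches $j$ and $j+1$, we have $N\ge jM/4$. By the chain rule, the divergence between the stopped sequences is at most
$$
e^{5\ell}\sum_{j<J}\frac{4R_j}{jM}\le\frac{4e^{5\ell}(Ra_1+1+\log J)}M\le\nu^{-\eta+o(1)}.
$$
The distance $d_{\rm TV}(\mathsf P,\mathsf P')$ is at most the distance between the stopped sequences plus the $\mathsf P$-probability of stopping. Pinsker's inequality completes the proof. ∎

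### C.5 Completion of the proof

**Fixing the length.** Still assuming (10), take $\nu=p(T-T^{4/5})$. Let $T'=N+E-1$ be the final time-step of the schedule in Lemma 5. If $T'\le T$, append $T-T'$ node steps. Otherwise, replace the schedule by $T-1$ node steps. This defines $\Pi_{B,T}$.

The value of $T'$ is determined by the histogram, so this operation acts on histograms by a map that does not depend on $B$. Let $\mathbb Q_T$ be the image of $\mathbb Q_\nu^\circ$ under that map. Lemmas 4 and 5 give (i).

Under $\mathbb Q^\circ_\nu$, given $\theta$, the sum $N+E=\sum_k(k+1)n_k$ has mean $\nu(1+m)+O(\nu^{3/4})$ and variance $O(\nu)$. Hence $T-T'=T^{4/5}+O_{\mathbb P}(T^{3/4})$. Also $N/\nu\to1$ and $n_k/\nu\to\mu_k$ in probability. This proves (ii).

**Removing assumption (10).** For general $\gamma$ and $i\ge2$, put $q_i=1-1/i$ and
$$
\gamma^{(i)}=(1-i^{-2})\,\mathrm{Law}\big(\min(Q,q_i)\big)+i^{-2}\,\mathrm{Uniform}[0,q_i].
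$$
Each $\gamma^{(i)}$ satisfies (10), and $\gamma^{(i)}\to\gamma$ in total variation. The mean degrees $\int z(1-z)^{-1}\gamma^{(i)}(dz)$ converge to $m$, by monotone convergence and because the uniform part contributes at most $1/i$.

For fixed $i$, all the errors above tend to zero uniformly in $B$. Use the construction for $\gamma^{(i)}$, with $i=i(T)\to\infty$ so slowly that they still do and that $J\to\infty$. This proves (i) and (ii) in general, with $\nu/(pT)\to1$.

**The limit shape.** Fix $B$. By Lemma 5, we may work with the continuous-time network. The law of $\tilde a(u)$ under $W_\theta(u)\,du$ converges weakly, in probability, to the law of $\Theta$. Indeed, $\|W_\theta-1\|_\infty\to0$, and $\max_j|\tilde a_j-a_j|\to0$ in probability by (15). Rounding $u$ changes the distribution function by at most $1/J$, and $\gamma^{(i)}\to\gamma$ in total variation.

Look at the network $a$ time units before the end. The number of nodes present with degree at least $k$ is conditionally Poisson. Since $a$ is not an atom of $\Theta$, this number divided by $\nu$ converges in probability to $\mathbb E[F_k(\Theta-a);\,\Theta>a]$. The case $k=0$ gives the node count $x(a)$.

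The edge count is the sum of these numbers over $k\ge1$. The terms with $k>k_0$ are bounded by the corresponding terms at the final time. By (i) and (ii), the sum of the latter, divided by $\nu$, converges in probability to $\sum_{k>k_0}\bar\mu_k$. Letting $k_0\to\infty$ gives the edge count $y(a)$, which proves (5).

Finally, let $B=A$ and $\mu=\mu^{A,\lambda}$. We claim that $\mu$ determines the law of its age variable. By (2), $A$ is constant or unbounded.

- If $A$ is constant, then $\sum_k\mu_ks^k=\mathbb Ee^{-(1-s)\Theta}$ for $0\le s\le1$, which proves the claim.
- If $A$ is unbounded, it is strictly increasing by concavity. Then $1-F_k(a)$ is a linear combination of $e^{-A_0a},\dots,e^{-A_{k-1}a}$ with nonzero coefficients. So $\mu$ determines $\mathbb Ee^{-A_k\Theta}$ for every $k$. Since $A_k\to\infty$ and $\sum_k1/A_k=\infty$, Müntz's theorem says that $1$ and the powers $s^{A_k}$ span a dense subspace of $C[0,1]$. Hence the law of $e^{-\Theta}$ is determined.

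It follows that $\Theta$ is exponential with rate $\lambda$, and so $(x(a),y(a))=e^{-\lambda a}(1,m)$. These points fill the open segment from $(0,0)$ to $(1,m)$. Since $N(t)+E(t)=t+1$ and $N$ changes by at most one per step, we conclude that $\max_{t\le T}|N(t)-pt|=o_{\mathbb P}(T)$. ∎

## References

1. Alves, C., Ribeiro, R. & Sanchis, R. (2021) Preferential attachment random graphs with edge-step functions. *Journal of Theoretical Probability*, **34**, 438–476.
2. Athreya, K. B. & Karlin, S. (1968) Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Annals of Mathematical Statistics*, **39**, 1801–1817.
3. Barabási, A.-L. & Albert, R. (1999) Emergence of scaling in random networks. *Science*, **286**, 509–512.
4. Bertoin, J. & Yor, M. (2001) On subordinators, self-similar Markov processes and some factorizations of the exponential variable. *Electronic Communications in Probability*, **6**, 95–106.
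5. Bloem-Reddy, B. & Orbanz, P. (2017) Preferential attachment and vertex arrival times. arXiv:1710.02159.
6. Carmona, P., Petit, F. & Yor, M. (1997) On the distribution and asymptotic results for exponential functionals of Lévy processes. In *Exponential Functionals and Principal Values Related to Brownian Motion*. Biblioteca de la Revista Matemática Iberoamericana.
7. de Blasio, B. F. & Aalen, O. O. (2007) The Yule distribution and frailty: a note on spurious preferential attachment. arXiv:0706.2244.
8. Feller, W. (1943) On a general class of "contagious" distributions. *Annals of Mathematical Statistics*, **14**, 389–400.
9. Gao, F. & van der Vaart, A. (2021) Statistical inference in parametric preferential attachment trees. arXiv:2111.00832.
10. Gao, F., van der Vaart, A., Castro, R. & van der Hofstad, R. (2017) Consistent estimation in general sublinear preferential attachment trees. *Electronic Journal of Statistics*, **11**, 3979–3999.
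11. Giroire, F., Pérennes, S. & Trolliet, T. (2020) A random growth model with any real or theoretical degree distribution. arXiv:2008.03831.
12. Krapivsky, P. L. & Redner, S. (2001) Organization of growing random networks. *Physical Review E*, **63**, 066123.
13. Oliveira, R. & Spencer, J. (2005) Connectivity transitions in networks with super-linear preferential attachment. *Internet Mathematics*, **2**, 121–163.
14. Pham, T., Sheridan, P. & Shimodaira, H. (2021) Nonparametric estimation of the preferential attachment function from one network snapshot. arXiv:2103.01750.
15. Rudas, A., Tóth, B. & Valkó, B. (2007) Random trees and general branching processes. *Random Structures & Algorithms*, **31**, 186–202.
16. Schilling, R. L., Song, R. & Vondraček, Z. (2012) *Bernstein Functions: Theory and Applications*, 2nd edition. De Gruyter.
17. Smith, D. M. D., Onnela, J.-P. & Jones, N. S. (2008) Master-equation analysis of accelerating networks. arXiv:0810.4119.
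18. Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. Springer.
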